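# Instance-Optimal Phylogeny Inference from Fully Observed Lineage Tracing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

CRISPR-Cas9 lineage tracing records the history of a cell population in irreversible mutations at $k$ recording sites. Wang, Zhang, Khodaverdian and Yosef showed that, at a fixed editing rate, $O(\ell^{-2}\log n)$ sites suffice to recover a phylogeny with $n$ leaves and minimum edge length $\ell$. We replace this worst-case bound by a bound for each individual tree. We define an explicit quantity $I(\mathcal T)$, computed from the tree and the indel distribution, and give a polynomial-time algorithm that recovers $\mathcal T$ with probability $1-\zeta$ from $O(\log(n/\zeta)/I(\mathcal T))$ independent, identically distributed sites. The constant is uniform as long as the missing-data rate, and the probability that a cell carries any one given indel, stay bounded away from 1. The algorithm needs no model parameters, no molecular clock and no bounds on edge lengths. When no data are missing, $I(\mathcal T)\le 1/18$ and $\zeta\le\min(1/n,1/16)$, the bound is optimal up to a constant factor on every tree, even against a test that only has to separate the true tree from its hardest single rival. We deduce polynomial savings in $1/\ell$ for power-law indel distributions and for stem-cell-like lineages.

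## Introduction

In a CRISPR-Cas9 lineage tracing experiment, Cas9 introduces insertions and deletions ("indels") at engineered recording sites while a clone grows. An edited site is not cut again, so each indel is passed on to all descendants, and the phylogeny is inferred from the indels of the sampled cells [3, 4]. Recording sites are scarce, so it matters how many a given phylogeny requires.

The first analysis of this question is due to Wang, Zhang, Khodaverdian and Yosef [1]. Let $q$ be the probability that two independent edits give the same indel. At a fixed editing rate $\lambda$, their Theorem 1 recovers an ultrametric tree with high probability from

$$O\Big(\Big(\frac1\ell+\frac q{\ell^2}\Big)\log n\Big)$$

sites. Their Theorem 3 improves this to $O(\ell^{-1}\log n)$ when every edge has length at most $\sqrt{c\ell}$, no data are missing, $\lambda q\max(1,c)$ is small enough, and the largest indel probability obeys a further bound. More recently, An et al. [2] analyzed Neighbor-Joining on moment-matched distances. They obtain guarantees in line with the classical ones for the Cavender-Farris-Neyman and Jukes-Cantor models, and extend them to unknown parameters and missing data.

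Bounds in terms of $\ell$ and $q$ do not determine the cost of a particular tree. In classical phylogenetics, a short edge costs order $\ell^{-2}$ sites under finite-state models when the neighboring edges are long [5, 6], but order $\ell^{-1}$ when there is no homoplasy [6, 7]. Lineage tracing lies between these cases. A rare indel is almost free of homoplasy, and so is a frequent indel that is shared by many lineages of one clade.

In this paper we identify a quantity $I(\mathcal T)$ that accounts for both effects. We prove an upper bound of order $\log(n/\zeta)/I(\mathcal T)$, with constants that depend on the missing-data rate and on how close one indel comes to taking over a cell. For fully observed data and every tree with $I(\mathcal T)\le1/18$, we prove a lower bound of order $\log(1/\zeta)/I(\mathcal T)$ for small $\zeta$. The two match when $\zeta\le\min(1/n,1/16)$. The upper bound implies both rates of [1], and it removes the clock and the conditions on $\lambda q$ and the indel distribution.

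Several ingredients come from earlier work. We summarize a clade by the consensus rule of the Bottom-Up Algorithm in [1] (see also [11]), and the recursion behind $I(\mathcal T)$ appears as an inequality in Lemma 8 of [1]. The use of a partial triplet oracle is also from [1]. Algorithms that avoid false edges on any amount of data were studied in [10]. Giving rare indels more weight is established practice [4], and our weights resemble the flattening technique in distribution testing [12]. The lower bound uses the Hellinger method of [5, 6]. Testing and reconstructing a phylogeny were compared in [8], and benchmarking against the hardest single alternative follows [9]. What we add is an exact conditional independence for clades, a parameter-free test of it, and the matching bounds.

## Problem Setup and Model Assumptions

| Symbol | Meaning |
|---|---|
| $n,\ k$ | Numbers of leaves and of characters (recording sites) |
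| $\lambda$ | Mutation rate |
| $q_j,\ q$ | Probability of indel $j$; collision probability $\sum_jq_j^2$ |
| $l_v,\ p_v$ | Length and mutation probability of the edge above $v$ |
| $\pi_v$ | Probability that a character is unmutated at $v$ |
| $p_d$ | Largest probability that a character is missing at a leaf |
| $\kappa$ | $1-(1-e^{-\lambda})\max_jq_j$ |
| $\zeta$ | Allowed error probability |

Table 1: Notation.

### Generative Process

We use the model of [1] without its clock assumption. The rooted tree $\mathcal T$ has $n\ge3$ labeled leaves. Every non-leaf node has two children, except that the root may have one. The edge above $v$ has length $l_v>0$, and all leaves have depth at most 1.

The $k$ characters are independent and identically distributed. Each starts in state 0 at the root. If it is unmutated at the parent of $v$, it mutates on the edge above $v$ with probability $p_v=1-e^{-\lambda l_v}$. It then takes state $j\in\{1,\dots,m\}$ with probability $q_j>0$ and keeps that state in all descendants. It is therefore unmutated at $v$ with probability $\pi_v=e^{-\lambda\,\mathrm{depth}(v)}$.

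We say that $\mathcal T$ has a *clock* if all leaves have depth 1, as in [1]. Without a clock the $p_v$ are arbitrary, which covers editing rates that vary over time and between lineages.

For each character, each edge carries a dropout event with its own probability, independently of the other edges and of the mutations. A leaf is *missing* if there is a dropout on its path from the root. Dropouts on leaf edges model stochastic missing data, and the others model heritable missing data. Each leaf is missing with probability at most $p_d<1$.

Our constants depend on

$$\kappa=1-(1-e^{-\lambda})\max_jq_j\ \ge\ \max\big(e^{-\lambda},\,1-\max_jq_j\big).$$

For example, if no indel has probability above $1/2$, then $\kappa\ge1/2$ at every mutation rate. Sums over $j$ run over $1,\dots,m$, and logarithms are natural.

### Additional Definitions

A *clade* is the set of leaves below a node. A node, and the edge above it, are *inner* if its clade has between 2 and $n-1$ leaves. For pairwise disjoint clades we write $(A,B|C)$ if $LCA(A\cup B)\ne LCA(A\cup B\cup C)$, where $LCA$ is the lowest common ancestor.

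Fix a character. A set $A$ of leaves is *observed* if at least one of them is not missing. The *consensus* $X_A$ of an observed set is $j\ge1$ if all its non-missing leaves have state $j$, and is 0 otherwise. For a clade $A$ below a node $v$, let

$$g_{A|v}(j)=P[X_A=j\mid v\text{ is unmutated and }A\text{ is observed}].$$

If $X_A=j$, then the first non-missing leaf of $A$, in label order, has state $j$. Hence

$$g_{A|v}(j)\le(1-e^{-\lambda})q_j\le1-\kappa. \tag{1}$$

When $A$ is the clade of $a$ and $v$ is the parent of $a$, we abbreviate $g_{A|v}$ to $g_a$. Without missing data,

$$g_v(j)=\begin{cases}p_vq_j&\text{if $v$ is a leaf},\\ p_vq_j+(1-p_v)\,g_a(j)g_b(j)&\text{if $v$ has children }a,b.\end{cases} \tag{2}$$

**Definition 1 (Edge information)** *For an inner node $v$ with parent $u$ and children $a,b$, let*

$$I_v=\pi_u\sum_j\frac{(p_vq_j)^2}{p_vq_j+g_a(j)g_b(j)}.$$

*Let $I(\mathcal T)$ be the minimum of $I_v$ over all inner nodes.*

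Here $p_vq_j$ is the probability that the edge marks its clade with indel $j$, and $g_a(j)g_b(j)$ is the probability that homoplasy imitates this mark. Since $I_v\le p_v\le\lambda l_v$, the condition $I(\mathcal T)\le1/18$ used below holds as soon as one inner edge has $\lambda l_v\le1/18$.

**Definition 2 (Testing complexity)** *Suppose $p_d=0$. A rival of $\mathcal T$ is a tree with the same leaves and leaf depths but a different topology, under the same $\lambda$ and $(q_j)$. Let $k^*(\mathcal T,\zeta)$ be the least $k$ such that, for every rival $\mathcal T'$, some test on $k$ characters distinguishes $\mathcal T$ from $\mathcal T'$ with error probability at most $\zeta$ under each.*

The test may depend on both trees and on all parameters. Consider any method that returns a wrong topology with probability at most $\zeta$ on every tree, possibly by abstaining. It needs at least $k^*(\mathcal T,\zeta)$ characters to return $\mathcal T$ with probability $1-\zeta$.

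## Summary of Results

Theorem 1 shows that a single polynomial-time algorithm, given only the data and $\zeta$, recovers any tree with probability $1-\zeta$ when

$$k\ \ge\ \frac{K_0\log(n/\zeta)}{\kappa^{14}(1-p_d)^3\,I(\mathcal T)}, \tag{3}$$

where $K_0$ is an absolute constant. Theorem 2 treats partial reconstruction, and Theorem 3 is the lower bound. Theorems 1 and 3 give our main conclusion.

**Corollary 1** *Suppose $p_d=0$, $I(\mathcal T)\le1/18$ and $\zeta\le\min(1/n,1/16)$. Then*

$$k^*(\mathcal T,\zeta)=\Theta\Big(\frac{\log(1/\zeta)}{I(\mathcal T)}\Big),$$

*and the algorithm recovers $\mathcal T$ with probability at least $1-\zeta$ from $O(k^*(\mathcal T,\zeta))$ characters. The constants depend only on a lower bound for $\kappa$.*

In the remaining corollaries $\zeta=1/n$, every inner edge has length at least $\ell$, and constants may depend on $\lambda$ and $p_d$. The first shows that the collision probability does not determine the rate.

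**Corollary 2** *For every tree and indel distribution, the algorithm succeeds with*

$$k=O\Big(\frac{\log n}{\ell\sum_j\min(q_j,\ell)}\Big).$$

*If $q_j\propto j^{-\gamma}$ for a fixed $\gamma>1$ and $m\ge\ell^{-1/\gamma}$, this is $O(\ell^{-2+1/\gamma}\log n)$.*

For these power laws $q$ is bounded below, so Theorem 1 of [1] gives order $\ell^{-2}\log n$. The next statement extends Theorem 3 of [1] to all mutation rates, all indel distributions and missing data.

**Corollary 3** *If all edges have length at most $t$, the algorithm succeeds with $k=O\big((1/\ell+qt^2/\ell^2)\log n\big)$. This is $O(\ell^{-1}\log n)$ when $t=O(\sqrt\ell)$.*

Without missing data, a long edge is harmless if its sibling is short.

**Corollary 4** *If $p_d=0$ and $l_al_b\le s$ for all siblings $a,b$, the algorithm succeeds with $k=O\big((1/\ell+qs/\ell^2)\log n\big)$.*

For example, consider a stem cell that sheds one non-dividing daughter at each of the times $0,\ell,\dots,1-\ell$, where $\ell=1/(n-1)$. Here $s=\ell$, so $O(n\log n)$ characters suffice. For fixed $\lambda$ and $q$, the bounds of [1] give order $n^2\log n$.

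The last statement is a lower bound that applies even when the shape of the tree and all edge lengths are known.

**Corollary 5** *Suppose $p_d=0$, $n\ge5$ and $\lambda\ell\le1/72$. Let $\mathcal T$ have a clock and contain a three-leaf clade $(a,b|c)$ in which $l_a=l_b=t$ and the edge above $LCA(a,b)$ has length $\ell$. Distinguishing $\mathcal T$ from its copy with the labels $b,c$ exchanged, with both error probabilities at most $1/n$, requires*

$$k=\Omega\Big(\frac{\log n}{\ell\sum_j\min(q_j,\ell/t^2)}\Big).$$

Taking $t=1/2$ shows that the general bound in Corollary 2 is attained for every indel distribution. For fixed $m$ the lower bound is $\Omega(t^2\ell^{-2}\log n)$, so the scale $\sqrt\ell$ in Corollary 3 cannot be enlarged.

## A Triplet Oracle for Clades

Fix an ordered triple $A,B,C$ of pairwise disjoint clades. Call a character *usable* if all three are observed and $X_{A\cup C}=0$, and let $U$ denote this event. A usable character is known to be unmutated at $LCA(A\cup C)$. This gives an exact null hypothesis, whatever the parameters are.

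**Lemma 1** *If $(A,C|B)$, then $X_A$ and $X_B$ are independent given $U$.*

**Proof:** Let $w=LCA(A\cup B\cup C)$. The sets $A\cup C$ and $B$ lie below different children of $w$. Write $U=U_1\cap U_2$, where $U_1$ says that $A$ and $C$ are observed and $X_{A\cup C}=0$, and $U_2$ says that $B$ is observed. Let $F$ be the event that there is no mutation and no dropout between the root and $w$. Then $U_1\subseteq F$, and given $F$ the data below the two children of $w$ are independent. Thus

$$P[X_A=i,X_B=j,U]=P[F]\;P[X_A=i,U_1\mid F]\;P[X_B=j,U_2\mid F],$$

which is a product of a function of $i$ and a function of $j$. ∎

Now suppose that $(A,B|C)$. Let $v=LCA(A\cup B)$, $w=LCA(A\cup B\cup C)$ and $p=1-\pi_v/\pi_w$. Define

$$I(A,B|C)=\pi_w\sum_j\frac{(pq_j)^2}{pq_j+g_{A|v}(j)g_{B|v}(j)}.$$

This is symmetric in $A$ and $B$. If $A$ and $B$ are the clades of the two children of $v$, and $u$ is the parent of $v$, then $\pi_w\ge\pi_u$ and $p\ge p_v$. Since $x^2/(x+h)$ increases with $x$,

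$$I(A,B|C)\ge I_v\quad\text{for sibling clades }A,B. \tag{4}$$

The test also needs information about the unknown $q_j$. For a usable character, let $Z$ be the set consisting of the states of the first non-missing leaf of $A$ and the first non-missing leaf of $B$. With $Q=P[\,\cdot\mid U]$, put

$$\alpha_j=Q[X_A=j],\qquad\beta_j=Q[X_B=j],\qquad\sigma_j=Q[j\in Z],$$

$$\Delta_j=Q[X_A=X_B=j]-\alpha_j\beta_j,\qquad J(\theta)=\sum_j\frac{(\theta\sigma_j)^2}{\theta\sigma_j+\alpha_j\beta_j}\quad(\theta>0).$$

States with $\sigma_j=0$ are omitted. We have $\alpha_j,\beta_j\le\sigma_j$ and $\sum_j\sigma_j\le2$.

**Lemma 2** *If $(A,B|C)$, there is a $\theta>0$ such that $\Delta_j\ge\theta\sigma_j$ for all $j$, $J(\theta)\le1$, and*

$$P[U]\,J(\theta)\ge\tfrac14\kappa^{14}(1-p_d)^3\,I(A,B|C).$$

**Proof:** Let $G$ be the event that $w$ is unmutated and $A,B,C$ are observed, and let $P'=P[\,\cdot\mid G]$. Then $U\subseteq G$. Choose one leaf in each clade. The probability that none of them is missing is a product over the union of their three root paths, so it is at least $(1-p_d)^3$. Hence $P[G]\ge\pi_w(1-p_d)^3$.

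A clade is observed exactly when there is no dropout above its root and the dropouts within its subtree spare some leaf. The three subtrees share no edges with each other or with the paths above them. Under $P'$ their dropout patterns are therefore independent, and each is distributed as if only its own clade had been conditioned to be observed.

Let $\xi$ be the state at $v$. Under $P'$ we have the following description.

- With probability $pq_j$ we have $\xi=j$, and then $X_A=X_B=j$.
- Given $\xi=0$, the variables $X_A$ and $X_B$ are independent, and equal $j$ with probabilities $g_{A|v}(j)$ and $g_{B|v}(j)$.
- $X_C$ is independent of $(\xi,X_A,X_B,Z)$ and equals $j$ with probability $g_{C|w}(j)$.

Put $\phi(0)=1$ and $\phi(j)=1-g_{C|w}(j)$. By (1), $\kappa\le\phi\le1$, so $P'[U]=E'[\phi(X_A)]\ge\kappa$. The law of $(\xi,X_A,X_B,Z)$ under $Q$ has density

$$\phi(X_A)/P'[U]\in[\kappa,1/\kappa] \tag{5}$$

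with respect to its law under $P'$. This density depends only on $X_A$, so the conditional law of $X_B$ given $(\xi,X_A)$ is the same under $Q$ and $P'$.

Fix $j$, write $g=g_{B|v}(j)$, and set

$$x=Q[\xi=j],\quad x'=Q[\xi\notin\{0,j\}],\quad y=Q[\xi=0,X_A=j],\quad y'=Q[\xi=0,X_A\ne j].$$

The covariance of two indicators is the determinant of their joint probability table. Thus

$$\Delta_j=(x+yg)\big(x'+y'(1-g)\big)-y(1-g)\,y'g\ \ge\ x\,(1-g)\,(x'+y').$$

By (1) and (5), we have $x\ge\kappa pq_j$, $1-g\ge\kappa$, and

$$x'+y'=Q[X_A\ne j]\ge\kappa\big(1-g_{A|w}(j)\big)\ge\kappa^2.$$

Hence $\Delta_j\ge\kappa^4pq_j$.

Under $P'$, the first non-missing leaves of $A$ and $B$ have state $j$ with probabilities $s_Aq_j$ and $s_Bq_j$, where $s_A,s_B>0$ do not depend on $j$. With $s=\max(s_A,s_B)$, (5) gives $\kappa sq_j\le\sigma_j\le2sq_j/\kappa$. Choose $\theta=\kappa^5p/(2s)$. Then

$$\tfrac12\kappa^6pq_j\le\theta\sigma_j\le\kappa^4pq_j\le\Delta_j.$$

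In particular $J(\theta)\le\sum_j\theta\sigma_j\le1$. Moreover,

$$\theta\sigma_j+\alpha_j\beta_j\le Q[X_A=X_B=j]\le\kappa^{-1}\big(pq_j+g_{A|v}(j)g_{B|v}(j)\big).$$

It follows that $J(\theta)\ge\kappa^{13}I(A,B|C)/(4\pi_w)$. Multiplying by $P[U]\ge\kappa\pi_w(1-p_d)^3$ finishes the proof. ∎

### Defining the Test

One *round* takes six disjoint batches of $M$ usable characters each, and proceeds as follows.

i) Let $n_j^A$ count the characters of batch 1 with $X_A=j$, let $n_j^B$ count those of batch 2 with $X_B=j$, and let $n_j^Z$ count those of batch 3 with $j\in Z$. Set

$$W_j=\frac{M\,(n_j^Z+1)}{(n_j^A+1)(n_j^B+1)}.$$

ii) Let $D_j$ count the characters of batch 4 with $X_A=X_B=j$.

iii) Let $D'_j$ count the indices $i\le M$ for which the $i$th character of batch 5 has $X_A=j$ and the $i$th character of batch 6 has $X_B=j$.

iv) The round is *positive* if $S=\sum_jW_j(D_j-D'_j)>0$.

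The counts $D'_j$ show how many matches arise by chance. Because only the sign of $S$ is used, no threshold has to be calibrated.

**Lemma 3** *(proof in Additional Proofs) Suppose the $6M$ characters are independent samples from $Q$.*

*(a) If $X_A$ and $X_B$ are independent under $Q$, the round is positive with probability at most $1/2$.*

*(b) There is an absolute constant $K_1\ge1$ with the following property. If some $\theta>0$ satisfies $\Delta_j\ge\theta\sigma_j$ for all $j$ and $MJ(\theta)\ge K_1$, the round is positive with probability at least $3/4$.*

Let $R=\lceil32\log(16n^3/\zeta)\rceil$. The procedure $\mathrm{Test}(A,B;C)$ finds the $N$ usable characters and sets $M=\lfloor N/(6R)\rfloor$. It rejects if $M=0$. Otherwise it runs $R$ rounds on disjoint batches, taken in index order, and accepts if at least $5R/8$ rounds are positive. The procedure is defined for any three disjoint sets of leaves. We say that $(A,B|C)$ is *certified* if both $\mathrm{Test}(A,B;C)$ and $\mathrm{Test}(B,A;C)$ accept.

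**Lemma 4** *There is an absolute constant $K_0$ such that, with probability at least $1-\zeta$, the following hold for all triples of pairwise disjoint clades.*

*i) If $(A,B|C)$ is certified, then it is true in $\mathcal T$.*

*ii) If $(A,B|C)$ is true and $k\,\kappa^{14}(1-p_d)^3I(A,B|C)\ge K_0\log(n/\zeta)$, then it is certified.*

**Proof:** Fix an ordered triple and condition on the set of usable characters. These characters are then independent samples from $Q$, so the rounds are independent.

Suppose that $(A,C|B)$. By Lemmas 1 and 3(a) and Hoeffding's inequality, $\mathrm{Test}(A,B;C)$ accepts with probability at most $e^{-2R/64}\le\zeta/(16n^3)$.

Suppose instead that the hypothesis of ii) holds, and let $J=J(\theta)$ be as in Lemma 2. We have $R\le200\log(n/\zeta)$. Taking $K_0=19200K_1$ therefore gives $kP[U]J\ge24K_1R$. Since $J\le1$, the Chernoff bound yields

$$P\big[N<kP[U]/2\big]\le e^{-kP[U]/8}\le e^{-R/32}.$$

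Outside this event, $N/(6R)\ge2K_1/J\ge1$, so $M\ge K_1/J$. By Lemma 3(b) and Hoeffding's inequality, the test then rejects with probability at most $e^{-R/32}$. Its total failure probability is at most $\zeta/(8n^3)$.

There are fewer than $(2n)^3$ ordered triples of clades, so with probability at least $1-\zeta$ none of these failures occurs. This gives ii), by the symmetry of $I(A,B|C)$. If $(A,B|C)$ is false, then $(A,C|B)$ or $(B,C|A)$ is true, so one of the two tests rejects. This gives i). ∎

## Algorithms for Full and Partial Tree Inference

The algorithm for full reconstruction joins two clusters only when every other cluster has been certified as an outgroup to them.

**Certified Joining Algorithm**

```
1: start with one cluster for each leaf
2: while there are more than two clusters do
3:     if some clusters A, B have (A,B|C) certified for every other cluster C then
4:         join A and B under a new node, and replace them by their union
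5:     else
6:         return the current forest, marked as incomplete
7: join the last two clusters and return the tree
```

**Theorem 1** *Given only the character matrix and $\zeta\in(0,1)$, the Certified Joining Algorithm runs in polynomial time. For every tree and all parameters of the model, the following hold with probability at least $1-\zeta$.*

*(a) Every cluster it forms is a clade of $\mathcal T$, whatever the value of $k$.*

*(b) If $k$ satisfies (3), it returns the topology of $\mathcal T$.*

**Proof:** Fewer than $2n$ clusters are ever formed. Storing test outcomes, we need $O(n^3)$ tests, each of which takes time polynomial in the input size and $\log(1/\zeta)$.

Assume the event of Lemma 4. It concerns a fixed family of triples, so it does not matter that the algorithm chooses its tests adaptively and reuses characters.

For (a), suppose inductively that the current clusters are clades. Let $A,B$ be two of them that are not siblings, and let $v=LCA(A\cup B)$. One of them, say $A$, is strictly contained in the clade of a child of $v$. The clusters are clades that partition the leaves, so this child's clade contains another cluster $C$. Then $(A,C|B)$ is true, and $(A,B|C)$ is not certified. Thus only siblings are joined, and their union is a clade.

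For (b), suppose at least three clusters remain. Let $v$ be a lowest node whose clade contains at least two clusters. The clades $A,B$ of its children are then clusters, and $v$ is inner. For every other cluster $C$, the triplet $(A,B|C)$ is true, and (4) gives $I(A,B|C)\ge I(\mathcal T)$. By (3), all these triplets are certified. The algorithm therefore never reaches line 6, and by (a) its output is correct. ∎

Applied to single leaves, the same oracle sharpens the partial reconstruction guarantees in Theorems 1 and 2 of [1].

**Theorem 2** *There is a polynomial-time algorithm, given only the data and $\zeta$, with the following property. Let $\ell^*,d^*\in(0,1]$ and $p_*=1-e^{-\lambda\ell^*}$, and suppose*

$$k\ge\frac{K_0\,e^{\lambda d^*}\log(n/\zeta)}{\kappa^{14}(1-p_d)^3}\Big(\sum_j\frac{p_*^2\,q_j}{p_*+(1-e^{-\lambda})^2q_j}\Big)^{-1}.$$

*Then, with probability at least $1-\zeta$, the output correctly resolves every leaf triplet $(a,b|c)$ for which $LCA(a,b,c)$ has depth at most $d^*$ and lies at distance at least $\ell^*$ from $LCA(a,b)$.*

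**Proof:** By (1), each such triplet has information at least $e^{-\lambda d^*}$ times the displayed sum. On the event of Lemma 4, all these triplets are certified, and all certified leaf triplets are true. Given rooted triplets that are displayed by some tree, the algorithm of Aho et al. [13] constructs in polynomial time a tree that displays all of them. Apply it to the certified leaf triplets. ∎

By Jensen's inequality, the sum in Theorem 2 is at least $p_*^2/\big(p_*+(1-e^{-\lambda})^2q\big)$. For fixed $\lambda$ and $p_d$ this recovers the rate of [1]. The sum can be larger by a power of $1/\ell^*$, as in Corollary 2.

## A Lower Bound for Each Tree

For distributions on a finite set, let $H^2(\mu,\nu)=\sum_x\big(\sqrt{\mu(x)}-\sqrt{\nu(x)}\big)^2$. We use the following standard facts about the Hellinger distance (see [14, Chapter 2]). It is a metric and does not increase when we pass to marginals. Its square is subadditive over products. The two error probabilities of any test between $\mu$ and $\nu$ on $k$ independent samples sum to at least $\frac12(1-H^2/2)^{2k}$.

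Since $1-x\ge e^{-2x}$ on $[0,1/2]$, a test with both errors at most $\zeta<1/4$ must have

$$k\ge\frac{\log(1/(4\zeta))}{2\eta}\qquad\text{whenever }H^2(\mu,\nu)\le\eta\le1. \tag{6}$$

We write $P_{\mathcal T}$ for the law of one character at the leaves of $\mathcal T$.

**Theorem 3** *Suppose $p_d=0$ and $I(\mathcal T)\le1/18$. Then $\mathcal T$ has a rival $\mathcal T'$, one nearest-neighbor interchange away, such that every test between them with both errors at most $\zeta<1/4$ needs*

$$k\ge\frac{\log(1/(4\zeta))}{36\,I(\mathcal T)}.$$

A rival has the same leaf depths, so the theorem also holds within the clock model of [1].

**Proof:** Let $v$ be an inner node with parent $u$, sibling $c$ and children $a,b$. Let $A,B$ be the clades of $a,b$. Form $\mathcal T^0$ by deleting $v$ and attaching $a$ and $b$ directly to $u$, by edges of lengths $l_v+l_a$ and $l_v+l_b$. We claim that

$$H^2(P_{\mathcal T},P_{\mathcal T^0})<18\,I_v. \tag{7}$$

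Let $\mu$ be the law of the leaf states in $A\cup B$ under $\mathcal T$, given that $u$ is unmutated. Let $\mu_A,\mu_B$ be its marginals. The corresponding law under $\mathcal T^0$ is $\mu_A\otimes\mu_B$. Given the state of $u$, the other leaves are independent of $A\cup B$ and have the same law in both trees. If $u$ is mutated, the two trees give identical laws. Revealing the state of $u$ therefore shows that

$$H^2(P_{\mathcal T},P_{\mathcal T^0})\le\pi_u\,H^2(\mu,\mu_A\otimes\mu_B).$$

Let $\nu=\nu_A\otimes\nu_B$ be the law on $A\cup B$ under $\mathcal T$, given that $v$ is unmutated. Let $\delta_j$ be the point mass on the pattern in which all these leaves have state $j$. Then

$$\mu=p_v\sum_jq_j\delta_j+(1-p_v)\nu,$$

and $\nu$ gives the all-$j$ pattern mass $h_j=g_a(j)g_b(j)\le q_j$.

Apply $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ to each pattern. The all-$j$ pattern contributes at most $(p_vq_j)^2/(p_vq_j+h_j)$, and these terms sum to $\Lambda=I_v/\pi_u$. The other patterns together contribute at most $p_v^2$. Since $p_vq_j+h_j\le2q_j$, we have $p_v^2\le2\Lambda$. Thus $H^2(\mu,\nu)\le3\Lambda$. It follows that

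$$H^2(\mu_A\otimes\mu_B,\nu)\le H^2(\mu_A,\nu_A)+H^2(\mu_B,\nu_B)\le6\Lambda.$$

The triangle inequality now gives $H^2(\mu,\mu_A\otimes\mu_B)\le(\sqrt3+\sqrt6)^2\Lambda<18\Lambda$, which proves (7).

Choose $v$ with $I_v=I(\mathcal T)$. In $\mathcal T^0$, give $a$ and $c$ a new common parent at distance $\epsilon$ below $u$, and shorten their edges by $\epsilon$. For small $\epsilon>0$ the result is a rival $\mathcal T'$, and $P_{\mathcal T'}\to P_{\mathcal T^0}$ as $\epsilon\to0$. Since (7) is strict, some $\epsilon$ gives $H^2(P_{\mathcal T},P_{\mathcal T'})\le18I(\mathcal T)\le1$. Now apply (6). ∎

**Proof of Corollary 1:** The assumption on $\zeta$ gives $\log(1/(4\zeta))\ge\frac12\log(1/\zeta)$ and $\log(n/\zeta)\le2\log(1/\zeta)$. By Theorem 3, $k^*\ge\log(1/\zeta)/(72I(\mathcal T))$. By Theorem 1(b), the algorithm recovers $\mathcal T$ once

$$k\ge2K_0\kappa^{-14}\log(1/\zeta)/I(\mathcal T).$$

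By Theorem 1(a), under any rival it returns the topology of $\mathcal T$ with probability at most $\zeta$. So the algorithm is itself a test against every rival, which bounds $k^*$ from above. ∎

## Edge Lengths and Indel Distributions

The explicit rates follow from bounds on the homoplasy term of $I_v$.

**Lemma 5** *(proof in Additional Proofs)*

*(a) If $p_v\le\bar p$ on every edge, then $g_v(j)\le\bar p\,q_j/\big(\kappa(1-p_d)^2\big)$ for all non-root $v$ and all $j$.*

*(b) If $p_d=0$ and $p_ap_b\le\Pi$ for all siblings $a,b$, then $g_a(j)g_b(j)\le4\Pi q_j^2/\kappa^2$ for all siblings and all $j$.*

**Proof of Corollaries 2, 3 and 4:** Suppose that $g_a(j)g_b(j)=O(sq_j^2)$ for all siblings $a,b$. We have $\kappa,\pi_u\ge e^{-\lambda}$, and $p_v\ge(1-e^{-\lambda})\ell$ on inner edges. Hence

$$I(\mathcal T)=\Omega\Big(\sum_j\frac{\ell^2q_j}{\ell+sq_j}\Big).$$

This sum is at least $\frac\ell2\sum_j\min(q_j,\ell/s)$. By Jensen's inequality it is also at least $\ell^2/(\ell+sq)$.

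By (1) we may always take $s=1$, and Theorem 1 gives the first claim of Corollary 2. For the power law, each $j\le\ell^{-1/\gamma}$ has $q_j\ge\ell/\sum_{i\ge1}i^{-\gamma}$. Thus $\sum_j\min(q_j,\ell)=\Omega(\ell^{1-1/\gamma})$, which gives the second claim.

For Corollary 3, Lemma 5(a) with $\bar p=\lambda t$ allows $s=t^2$. For Corollary 4, apply Lemma 5(b) with $\Pi=\lambda^2s$. ∎

**Proof of Corollary 5:** Let $v=LCA(a,b)$, and let $\mathcal T''$ be the relabeled tree. Because of the clock, exchanging $b$ and $c$ leaves the contracted tree $\mathcal T^0$ unchanged. By (7) and the triangle inequality,

$$H^2(P_{\mathcal T},P_{\mathcal T''})\le72I_v\le72\lambda\ell\le1.$$

Here $g_a(j)=g_b(j)=p_aq_j$, with $p_a\ge(1-e^{-\lambda})t$. Therefore

$$I_v\le p_v\sum_j\min(q_j,p_v/p_a^2)=O\Big(\ell\sum_j\min(q_j,\ell/t^2)\Big).$$

Apply (6) with $\zeta=1/n$. ∎

## Discussion

Under the conditions of Corollary 1, reconstructing a lineage with no knowledge of the parameters costs only a constant factor more than its hardest two-tree comparison. That cost is set by the edge with the least information, which need not be the shortest edge. For experimental design, Corollaries 2 and 5 show that the relevant measure of indel diversity at resolution $\ell$ is $\sum_j\min(q_j,\ell)$. A long tail of rare outcomes can lower the exponent of $1/\ell$ even when a few common outcomes keep $q$ large.

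The results have four limitations.

- They concern orders of growth. The constant $K_0$ from our proof is far too large to serve as a design rule, and we have not optimized the powers of $\kappa$ and $1-p_d$. We claim no improvement over [1, 2] in numerical constants or in the dependence on the missing-data rate.
- Optimality on each tree is proved only without missing data. When data are missing, the pattern of missing leaves carries information that the consensus discards.
- For a small constant $\zeta$, the upper and lower bounds differ by a factor of order $\log n$.
- Lemma 1 relies on identically distributed characters. Unknown rate differences between sites would create dependence of their own.

## References

[1] Wang R, Zhang R, Khodaverdian A, Yosef N. Theoretical guarantees for phylogeny inference from single-cell lineage tracing. bioRxiv. 2021; doi:10.1101/2021.11.21.469464. Journal version: PNAS. 2023;120(12). Statement numbers refer to the preprint.

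[2] An K, Prillo S, Wu W, Kristanto I, Jones MG, Song YS, Yosef N. Tree reconstruction guarantees from CRISPR-Cas9 lineage tracing data using Neighbor-Joining. Genome Research. 2026;36(6):1199–1208.

[3] McKenna A, Findlay GM, Gagnon JA, Horwitz MS, Schier AF, Shendure J. Whole-organism lineage tracing by combinatorial and cumulative genome editing. Science. 2016;353(6298).

[4] Jones MG, Khodaverdian A, Quinn JJ, Chan MM, Hussmann JA, Wang R, et al. Inference of single-cell phylogenies from lineage tracing data using Cassiopeia. Genome Biology. 2020;21:92.

[5] Steel M, Székely L. Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications. SIAM Journal on Discrete Mathematics. 2002;15(4):562–575.

[6] Fischer M, Steel M. Sequence length bounds for resolving a deep phylogenetic divergence. Journal of Theoretical Biology. 2009;256:247–252.

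[7] Mossel E, Steel M. A phase transition for a random cluster model on phylogenetic trees. Mathematical Biosciences. 2004;187:189–203.

[8] Steel M, Székely L, Mossel E. Phylogenetic information complexity: is testing a tree easier than finding it? Journal of Theoretical Biology. 2009;258:95–102.

[9] Cai TT, Low MG. A framework for estimation of convex functions. Statistica Sinica. 2015;25:423–456.

[10] Gronau I, Moran S, Snir S. Fast and reliable reconstruction of phylogenetic trees with very short edges. Proceedings of SODA. 2008:379–388.

[11] Sugino K, Lee T. Robust reconstruction of CRISPR and tumor lineage using depth metrics. bioRxiv. 2019; 609107.

[12] Diakonikolas I, Kane DM. A new approach for testing properties of discrete distributions. Proceedings of FOCS. 2016:685–694.

[13] Aho AV, Sagiv Y, Szymanski TG, Ullman JD. Inferring a tree from lowest common ancestors with an application to the optimization of relational expressions. SIAM Journal on Computing. 1981;10(3):405–421.

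[14] Tsybakov AB. Introduction to Nonparametric Estimation. Springer; 2009.

## Additional Proofs

### Proof of Lemma 3

**(a)** Condition on the first three batches, which fix the weights. If $X_A$ and $X_B$ are independent, then $\sum_jW_jD_j$ and $\sum_jW_jD'_j$ are independent and identically distributed. So $S$ is symmetric about 0, and $P[S>0]\le1/2$.

**(b)** Large weights occur mainly at states that are unlikely to match by chance. We show that capping those weights can only lower $S$, except on an event of small probability, and then apply Chebyshev's inequality to the capped score.

Let $\varepsilon=1/20$, $J=J(\theta)$ and $\rho_j=\alpha_j\beta_j/\sigma_j\le\sigma_j$. Then

$$J(x)=x^2\sum_j\frac{\sigma_j}{x+\rho_j}.$$

This function is continuous and satisfies $J(x)\le2x$, and $J(x)/x^2$ is nonincreasing. Since $MJ\ge K_1>\varepsilon$, there is a $\tau\in(0,\theta]$ with $MJ(\tau)=\varepsilon$. It satisfies

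$$\frac1M\le40\tau,\qquad\frac\theta\tau\ge\sqrt{\frac{MJ}\varepsilon}. \tag{8}$$

Put $\omega_j=1/(\tau+\rho_j)$ and $\Gamma=\sum_j\Delta_j\omega_j$. From $\Delta_j\ge\theta\sigma_j$ and (8),

$$\sum_j\sigma_j\omega_j=\frac{\varepsilon}{M\tau^2}\le\frac\Gamma\theta,\qquad M\tau\Gamma\ge\frac{\varepsilon\theta}\tau\ge\sqrt{\varepsilon MJ}. \tag{9}$$

*Capping the weights.* Call $j$ *quiet* if $\rho_j\le\tau$. Let $\widetilde W_j=\min(W_j,1/\tau)$ for quiet $j$, and $\widetilde W_j=W_j$ otherwise. Let $\widetilde S=\sum_j\widetilde W_j(D_j-D'_j)$. A quiet state has $\rho_j\le2\tau^2\omega_j$, so

$$E\sum_{j\text{ quiet}}D'_j=M\sum_{j\text{ quiet}}\sigma_j\rho_j\le2M\tau^2\sum_j\sigma_j\omega_j=2\varepsilon.$$

With probability at least $1-2\varepsilon$, all quiet states therefore have $D'_j=0$. In that case $S\ge\widetilde S$.

*Moments of the weights.* For $Y\sim\mathrm{Bin}(M,r)$ with $r>0$,

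$$E\frac1{Y+1}\le\min\Big(1,\frac1{Mr}\Big),\qquad E\frac1{(Y+1)^2}\le\frac2{(Mr)^2},\qquad E(Y+1)^2\le2(Mr+1)^2.$$

The first bound follows from $\binom Mi/(i+1)=\binom{M+1}{i+1}/(M+1)$. The second follows by applying this identity twice, after noting that $(Y+1)^{-2}\le2/((Y+1)(Y+2))$. The third follows from $\mathrm{Var}\,Y\le Mr$.

The counts $n_j^A,n_j^B,n_j^Z$ are independent binomials with success probabilities $\alpha_j,\beta_j,\sigma_j$. Therefore

$$E\frac1{W_j}=\frac{(M\alpha_j+1)(M\beta_j+1)}M\,E\frac1{n_j^Z+1}\le\rho_j+\frac{\alpha_j+\beta_j}{M\sigma_j}+\frac1M\le\rho_j+120\tau.$$

Since $1/\widetilde W_j\le1/W_j+\tau$, we get $E[1/\widetilde W_j]\le121/\omega_j$.

For quiet $j$ we have $\widetilde W_j^2\le\tau^{-2}\le4\omega_j^2$. For any other $j$ we have $\sigma_j\ge\rho_j>\tau$, so (8) gives $M\sigma_j+1\le41M\sigma_j$. For such $j$,

$$E\,W_j^2\le M^2\cdot2(41M\sigma_j)^2\cdot\frac2{(M\alpha_j)^2}\cdot\frac2{(M\beta_j)^2}=\frac{8\cdot41^2}{\rho_j^2}\le32\cdot41^2\,\omega_j^2.$$

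With $K=32\cdot41^2$, every state thus satisfies

$$E[1/\widetilde W_j]\le K/\omega_j,\qquad E[\widetilde W_j^2]\le K\omega_j^2. \tag{10}$$

*The conditional mean.* Given the weights, $\widetilde S$ has mean $E_0=M\sum_j\Delta_j\widetilde W_j$. All $\Delta_j$ are positive, so the Cauchy-Schwarz inequality gives

$$\Gamma^2\le\Big(\sum_j\Delta_j\widetilde W_j\Big)\Big(\sum_j\Delta_j\omega_j^2/\widetilde W_j\Big).$$

By (10), the last factor has expectation at most $K\Gamma$. By Markov's inequality, $E_0\ge\varepsilon M\Gamma/K$ with probability at least $1-\varepsilon$.

*The conditional variance.* Each character of batch 4, and each pair from batches 5 and 6, contributes to at most one state. Given the weights, the variance of $\widetilde S$ is therefore at most

$$V_0=M\sum_j\widetilde W_j^2\big(Q[X_A=X_B=j]+\alpha_j\beta_j\big)=M\sum_j\widetilde W_j^2(\Delta_j+2\sigma_j\rho_j).$$

Using (9), (10), $\omega_j\le1/\tau$, $\rho_j\omega_j\le1$ and $\tau\le\theta$, we obtain

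$$E\,V_0\le KM\Big(\frac\Gamma\tau+2\sum_j\sigma_j\omega_j\Big)\le\frac{3KM\Gamma}\tau.$$

Hence $V_0\le3KM\Gamma/(\varepsilon\tau)$ with probability at least $1-\varepsilon$.

*Conclusion.* When the bounds on $E_0$ and $V_0$ both hold, Chebyshev's inequality and (9) give

$$P[\widetilde S\le0\mid\text{weights}]\le\frac{V_0}{E_0^2}\le\frac{3K^3}{\varepsilon^3M\tau\Gamma}\le\frac{3K^3}{\varepsilon^3\sqrt{\varepsilon MJ}}.$$

This is at most $\varepsilon$ if $MJ\ge K_1:=9K^6/\varepsilon^9$. Adding the exceptional probabilities gives $P[S\le0]\le2\varepsilon+\varepsilon+\varepsilon+\varepsilon=1/4$. ∎

### Proof of Lemma 5

Fix $j$ and omit it from the notation for $g$. Both parts are proved by induction from the leaves.

**(a)** Let $\eta=\kappa(1-p_d)^2\le1$. A leaf has $g_v=p_vq_j\le\bar pq_j/\eta$. Let $v$ have children $a,b$ with clades $A,B$, and condition on $v$ being unmutated. The probability that $X_{A\cup B}=j$ is $g_ag_b$ if both clades are observed, $g_a$ if only $A$ is, and $g_b$ if only $B$ is.

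Given that at least one is observed, both are observed with probability at least $(1-p_d)^2$. By (1), $g_ag_b\le(1-\kappa)\max(g_a,g_b)$. Therefore

$$g_v\le\bar pq_j+(1-\eta)\max(g_a,g_b)\le\bar pq_j/\eta.$$

**(b)** Put $G_v=g_ag_b/q_j^2$ if $v$ has children $a,b$, and $G_v=0$ if $v$ is a leaf. By (1) and (2), $G_v\le1$ and $g_v\le p_vq_j+G_vq_j^2$. We show that $G_v\le4\Pi/\kappa^2$.

Label the children of $v$ so that $p_a\le p_b$. If $p_a>\kappa/2$, then $4\Pi/\kappa^2>1$ and the claim holds. Otherwise, using $g_b\le1-\kappa$ in the second term,

$$g_ag_b\le p_aq_j\,g_b+G_aq_j^2\,g_b\le p_aq_j(p_bq_j+G_bq_j^2)+(1-\kappa)G_aq_j^2.$$

Dividing by $q_j^2$ and applying the induction hypothesis gives

$$G_v\le\Pi+\frac\kappa2G_b+(1-\kappa)G_a\le\Pi+\Big(1-\frac\kappa2\Big)\frac{4\Pi}{\kappa^2}\le\frac{4\Pi}{\kappa^2}.\qquad∎$$
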